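# HOW WIDE CAN A UNIMODAL KERNEL ESTIMATOR BE? BANDWIDTH THRESHOLDS FOR DATA SHARPENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Data sharpening makes a kernel density estimator unimodal by moving the observations a minimal $L_1$ distance. We ask how widely $n$ points can be spread if their kernel estimator is to be unimodal, and show that the answer decides when the method works. Let $Q_n$ be the largest interquartile range possible at unit bandwidth. For regular compactly supported kernels, and for the Gaussian kernel, the sharpened estimator is consistent for all unimodal densities with finite mean if and only if $h\to0$ and $hQ_n\to\infty$. In the compactly supported case the second condition reduces to the familiar $nh\to\infty$ precisely when translates of the kernel tile the line. It becomes $nh^2\to\infty$ for the Epanechnikov kernel, $nh^{4/3}\to\infty$ for the triweight, and $nh/(\log n)^{1/2}\to\infty$ for the Gaussian. In the Gaussian case the largest possible range is asymptotic to $\pi\sqrt2\,n/(\log n)^{1/2}$, and we characterise the limits of the estimator at the critical bandwidth.

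*Key words and phrases:* Bandwidth, consistency, data sharpening, Gaussian mixture, heavy tailed distributions, tiling, undersmoothing, unimodal density.

## 1. Introduction

One attraction of a shape constraint is that it seems to relieve the bandwidth of some of its duties. An undersmoothed kernel estimator fails by having many spurious modes, so we might hope that forbidding them would make small bandwidths harmless.

Data sharpening, proposed for this purpose by Braun and Hall (2001), forbids them by moving the observations as little as possible subject to the estimator being unimodal. Hall and Kang (2005) developed its theory for $L_1$ distance and bandwidths of size $n^{-1/5}$. Under smoothness and tail conditions they proved that it changes the estimator only near the mode and in the tails. They also listed protection against undersmoothing among the benefits of the constraint. Computation was studied by Wolters (2012).

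The sharpened estimator still consists of $n$ kernels of equal weight and width. Where these are thinly spread their sum ripples, however they are placed, and it can be monotone only if it falls steeply enough to hide the ripple. This limits the width of a unimodal estimator, whatever the data may be. We study that limit and its consequences.

For the ordinary estimator, $h\to0$ and $nh\to\infty$ are necessary and sufficient for $L_1$ consistency, regardless of the kernel (Devroye (1983)). For regular compactly supported kernels and unimodal densities with finite mean, we find that this rule survives sharpening only if some sum of translates of the kernel is constant. Otherwise there are bandwidths at which the ordinary estimator is consistent, but sharpening collapses the entire sample onto the median. The Epanechnikov kernel with $h=n^{-3/5}$ is an example. At conventional bandwidths the obstruction is felt in the tails. There it shows that, for compactly supported kernels, the tail index 8 in Hall and Kang's bound on the sharpening distance cannot be lowered.

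Several earlier results are related. Hall, Minnotte and Zhang (2004) showed that mode counts behave irregularly for the Epanechnikov, biweight and triweight kernels. Kashyap and Krishnapur (2020) computed the ripple of equally spaced Gaussians by Poisson summation, in order to produce many modes; we use the same device to avoid them. Ma, Wu and Yang (2024) found, up to constant factors, the number of components needed to approximate a Gaussian mixture. Their work suggests the factor $(\log n)^{1/2}$ below, but does not concern unimodality or give the constant. Matsuda and Wong (2026) proved Wasserstein consistency of projections onto fixed shape-constrained classes. Sharpening is a projection onto a class that changes with $n$, and our problem is to find what that class can approximate. Tilings by compactly supported functions were described by Leptin and Müller (1991) and Kolountzakis and Lagarias (1996); see Kolountzakis and Lev (2021) for a survey.

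Section 2 gives definitions, Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Methodology

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$ with density $f$. Given a kernel $K$ and a nonrandom bandwidth $h=h(n)$, put
$$\hat f_{\mathcal Y}(x)=(nh)^{-1}\sum_{i=1}^nK\Big(\frac{x-Y_i}h\Big).$$
The sharpened sample $\mathcal Y$ minimises $\sum_i|X_i-Y_i|$ subject to $\hat f_{\mathcal Y}$ being unimodal, and $\widehat D$ denotes the minimum. Monotonicity is always meant in the weak sense. Our results hold for every choice of minimiser.

Write $\mathcal F$ for the class of unimodal densities with finite mean. We call sharpening *universally consistent* if $\int|\hat f_{\mathcal Y}-f|\to0$ in probability for each $f\in\mathcal F$.

A *configuration* is a finite set $\mathcal Z$ of real numbers, with repetitions allowed. It is *admissible* if
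$$u(x)=u_{\mathcal Z}(x)=\sum_{z\in\mathcal Z}K(x-z)$$
is unimodal. Thus $\hat f_{\mathcal Y}$ is unimodal exactly when $\mathcal Y/h$ is admissible. Taking suprema over admissible configurations $z_1\le\dots\le z_n$, define
$$R_n=\sup\,(z_n-z_1),\qquad Q_n=\sup\,(z_{\lceil3n/4\rceil}-z_{\lceil n/4\rceil}).$$
These depend only on $n$ and $K$. Admissibility implies
$$u\ge K(0)\quad\text{on }[z_1,z_n],\tag{2.1}$$
so $Q_n\le R_n\le n/K(0)$.

Let $W(F,G)=\int|F-G|$ be the Wasserstein distance between distribution functions, and let $F_n$ and $G_n$ be the empirical distributions of $\mathcal X$ and $\mathcal Y$. Matching order statistics is optimal, so $\widehat D=nW(F_n,G_n)$. If $F$ has finite mean then $W(F_n,F)\to0$ with probability 1.

Call a distribution $G$ *attainable* if there are admissible configurations $\mathcal Z_n$ of $n$ points such that the empirical distribution of $h\mathcal Z_n$ converges to $G$ in the metric $W$. For such a $G$, and for $F$ with finite mean, we have with probability 1
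$$\limsup_{n\to\infty}n^{-1}\widehat D\le W(F,G).\tag{2.2}$$

## 3. Theoretical Properties

We say that $K$ satisfies $(\mathrm C_K)$ if it is a continuous, symmetric probability density vanishing outside $(-1,1)$, has two bounded continuous derivatives on $(-1,1)$, and has $K'<0$ on $(0,1)$ and $K''(0)<0$. This is the meaning of "regular" above.

**Theorem 3.1.** *Assume $(\mathrm C_K)$.*

(i) *Sharpening is universally consistent if and only if $h\to0$ and $hQ_n\to\infty$. In that case $\int|\hat f_{\mathcal Y}-f|\to0$ with probability 1, for each $f\in\mathcal F$.*

(ii) *If $hR_n\to0$ and $f\in\mathcal F$, then $\max_i|Y_i-\operatorname{med}F|\to0$ with probability 1.*

The proof of necessity does not use optimality of $\mathcal Y$, so no other distance function can evade the condition.

Say that $K$ *tiles* if $\sum_{z\in\mathcal T}K(x-z)$ is a finite positive constant for some countable set $\mathcal T$, repetitions again being allowed.

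**Theorem 3.2.** *Assume $(\mathrm C_K)$. If $K$ tiles then $Q_n\asymp R_n\asymp n$, and sharpening is universally consistent if and only if $h\to0$ and $nh\to\infty$. If $K$ does not tile then $R_n=o(n)$, and the collapse in Theorem 3.1(ii) occurs for some bandwidths with $h\to0$ and $nh\to\infty$.*

The raised cosine $\frac12(1+\cos\pi x)$ on $[-1,1]$ tiles, as does the cubic B-spline.

The Gaussian kernel misses the classical condition by a logarithmic factor, and here we can describe the transition. Put
$$\tau_n=(\log n)^{1/2}/(\pi\sqrt2).$$
For $0<\kappa\le\infty$, let $\mathcal G_\kappa$ be the class of unimodal distributions with finite mean that give mass at least $|I|/\kappa$ to every bounded interval $I$ within their support. An atom at the mode is allowed. Let $\mathcal G_0$ consist of the point masses.

**Theorem 3.3.** *Let $K$ be the standard normal density.*

(i) *$R_n\sim2Q_n\sim n/\tau_n$.*

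(ii) *Suppose $F$ has finite mean, $h\to0$ and $nh/\tau_n\to\kappa\in[0,\infty]$. Then with probability 1,*
$$n^{-1}\widehat D\to\min_{G\in\mathcal G_\kappa}W(F,G),$$
*the distributions with densities $\hat f_{\mathcal Y}$ are tight, and all their weak limit points are minimisers.*

(iii) *Under the conditions of* (ii)*, with probability 1, $\int|\hat f_{\mathcal Y}-f|$ tends to zero if $F\in\mathcal G_\kappa$ and has positive lower limit otherwise. Sharpening is universally consistent if and only if $h\to0$ and $nh/(\log n)^{1/2}\to\infty$.*

At the critical bandwidth, therefore, unimodality brings with it a second constraint: the limiting density cannot take values strictly between 0 and $1/\kappa$.

Next let $K_r$ be the density proportional to $(1-x^2)_+^r$, for an integer $r\ge1$. The cases $r=1,2,3$ are the Epanechnikov, biweight and triweight kernels. All satisfy $(\mathrm C_K)$.

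**Theorem 3.4.** *Let $K=K_r$. If $r$ is odd then $Q_n\asymp R_n\asymp n^{r/(r+1)}$. If $r$ is even then, for some $c>0$ and all large $n$,*
$$c\,n^{r/(r+1)}(\log n)^{1/(r+1)}\le Q_n\le R_n\le n^{r/(r+1)+o(1)}.$$

For odd $r$, universal consistency is thus equivalent to $h\to0$ and $nh^{(r+1)/r}\to\infty$. For even $r$, the ripples created at the two ends of the kernel can nearly cancel when $2u$ is close to an integer, and this produces the logarithm. We have not proved that the lower bound gives the exact order in that case. For the biweight, given $h\to0$, we obtain that $nh^{3/2}(\log n)^{1/2}\to\infty$ is sufficient, and that $n^{1+\epsilon}h^{3/2}\to\infty$ for all $\epsilon>0$ is necessary.

Finally we return to conventional bandwidths. Theorem 3.1 of Hall and Kang (2005) rests on the hypothesis $h^2\widehat D\to0$. They verified it for tails of order $x^{-\alpha}$ with $\alpha>8$ and sufficiently smooth kernels, and remarked that the restriction on $\alpha$ could be relaxed.

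**Theorem 3.5.** *Let $K$ be a continuous, symmetric, unimodal density supported on $[-1,1]$. Suppose $h\asymp n^{-1/5}$, and $f(x)\asymp x^{-\alpha}$ as $x\to\infty$, where $\alpha>1$. Take $s=0$. If $K=K_r$, we may instead take $s=1/r$ for odd $r$, or any $s\in(0,1/r)$ for even $r$. Then for some $c>0$,*
$$P(\widehat D\ge c\,nb_n^{2-\alpha})\to1,\qquad\text{where }b_n=(nh^{1+s})^{1/(\alpha+s)}.$$
*In particular, $h^2\widehat D$ is bounded away from zero in probability if $\alpha(1-s)\le8+s$.*

Thus the hypothesis fails for every such kernel when $\alpha\le8$. It fails for the triweight when $\alpha\le25/2$, for the biweight when $\alpha<17$, and for the Epanechnikov kernel for every $\alpha$. We make no claim that the conclusion of their theorem fails in these cases.

## 4. Technical Arguments

Positive constants $c$ and $C$ may change from line to line. Inequalities for derivatives are meant almost everywhere.

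### 4.1. Proof of Theorem 3.1

We use two counting facts. The unit interval centred at $x$ contains at most $u(x)/K(1/2)$ points of $\mathcal Z$. Also, the number of points in an interval $I$ differs from $\int_Iu$ by at most the number within distance 1 of the endpoints of $I$.

For any symmetric unimodal kernel,
$$u_{\mathcal Z}\text{ decreasing on }[a,b]\quad\Longrightarrow\quad u_{\mathcal Z\cap(-\infty,b]}\text{ decreasing on }[a,\infty).\tag{4.1}$$
Indeed, the deleted terms increase on $[a,b]$, and the retained terms decrease on $[b,\infty)$.

Call $\mathcal Z\subset[0,\infty)$ a *ramp* if $u_{\mathcal Z}$ is decreasing on $[1,\infty)$. Unions of ramps, counted with multiplicity, are ramps. By (4.1) and compact support, if $u_{\mathcal Z}$ decreases on $[a,b]$ then $(\mathcal Z\cap[a,b])-a$ is a ramp.

**Lemma 4.1.** *Let $\mathcal Z_1$ and $\mathcal Z_2$ be ramps, each with at most $M$ points in $[0,2]$. Then $(2+\mathcal Z_1)\cup(-2-\mathcal Z_2)$ can be made admissible by adding any prescribed number, at least $CM$, of points in $[-3,3]$.*

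*Proof.* For a large integer $A$, consider the even function
$$v(x)=\sum_{|j|\le10}A^{10-|j|}K(x-0.3j).$$
Choose $\epsilon\in(0,0.1)$ so that $K''\le-c$ on $[-\epsilon,\epsilon]$. No point $0.3j\pm1$ lies in this interval, so $v$ is concave there when $A$ is large.

For $x\in[\epsilon,3]$, let $j\ge0$ be least with $x-0.3j\le0.9$. Then $x-0.3j\ge\epsilon$. Term $j$ contributes at most $-cA^{10-j}$ to $v'(x)$, earlier terms contribute nothing positive, and later terms contribute at most $CA^{9-j}$. Hence $v'\le-c$ on $[\epsilon,3]$ for large $A$. Beyond 3 every term decreases, so $v$ decreases on $[0,\infty)$.

On that half-line the kernel sum of $-2-\mathcal Z_2$ decreases. The kernel sum of $2+\mathcal Z_1$ vanishes on $[0,1]$, has derivative at most $CM$ on $[1,3]$, and decreases thereafter. Adding $O(M)$ copies of $v$ therefore gives a function that decreases on $[0,\infty)$, and likewise increases on $(-\infty,0]$. Put any remaining points at 0. ∎

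**Lemma 4.2.** *Suppose $h\to0$ and $hQ_n\to\infty$. Fix $a>0$ and $\epsilon\in(0,\frac12)$, and put $L=a/h$. For large $n$ there is a ramp in $[0,L]$ with $k$ points, where $1\le k\le2\epsilon n$, which has $O(k/L)$ points in $[0,2]$, and whose empirical distribution function is uniformly within $C\epsilon$ of the uniform distribution function on $[0,L]$.*

*Proof.* Take an admissible configuration of $n$ points with interquartile range at least $Q_n/2$. After translation and reflection, 0 is a mode and at least $n/4$ points lie in $[Q_n/4,\infty)$.

Put $\ell=L+4$, $t_j=u(j\ell)$ and $j_0=\lceil1/\epsilon\rceil$. Monotonicity gives $t_j\le n/(j\ell)$. If $t_{j+1}\le(1-\epsilon)t_j$ for all $j\ge j_0$, then
$$\int_{j\ell}^\infty u\le n(1-\epsilon)^{j-j_0}\qquad(j\ge j_0).$$
This is impossible for large $n$, since $Q_n/\ell\to\infty$. Hence $t_{j+1}>(1-\epsilon)t_j$ for some $j\ge j_0$.

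The points in $[j\ell+2,j\ell+2+L]$ form a translated ramp. By the counting facts, each subinterval $I$ contains between $t_j\{(1-\epsilon)|I|-C\}$ and $t_j(|I|+C)$ of them. Since $0<t_jL\le\epsilon n$ and $L\to\infty$, the lemma follows. ∎

*Sufficiency.* Let $f\in\mathcal F$ have mode 0. By Khintchine's theorem (Feller (1971, Section V.9)), $F$ is a mixture of uniform distributions on intervals with one endpoint at 0. Since its mean is finite, it is a $W$-limit of finite mixtures of this kind.

Fix such a mixture, with weights $p_l$. For its $l$th component take the ramp from Lemma 4.2, with $k_l$ points say, and use $\lfloor(1-\epsilon)p_ln/k_l\rfloor$ copies on the appropriate side. At least $\epsilon n$ points remain, and Lemma 4.1 applies with $M=O(nh)=o(n)$. After multiplication by $h$, the resulting admissible configuration is within $W$-distance $O(\epsilon)$ of the mixture. A diagonal argument shows that $F$ is attainable.

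By (2.2), $W(G_n,F)\to0$ with probability 1. As $h\to0$, the distribution with density $\hat f_{\mathcal Y}$ converges weakly to $F$. Along any subsequence on which the modes converge in $[-\infty,\infty]$, the distribution functions are eventually convex or concave near each point other than the limiting mode. Their derivatives therefore converge almost everywhere, and Scheffé's lemma gives $L_1$ convergence.

*Necessity.* Since $\hat f_{\mathcal Y}\le K(0)/h$, consistency for arbitrarily narrow uniform densities forces $h\to0$. For each uniform $F$, it follows that $G_n$ converges weakly to $F$ in probability. The interquartile range of $\mathcal Y$ is at most $hQ_n$ and converges to that of $F$, which can be arbitrarily large. Hence $hQ_n\to\infty$.

*Collapse.* All the $Y_i$ lie within $hR_n$ of $Y_1$, and moving every datum to $\operatorname{med}F$ is feasible. Therefore
$$n^{-1}\sum_i|X_i-Y_1|\le n^{-1}\sum_i|X_i-\operatorname{med}F|+hR_n.$$
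Uniformly in $y$, the average $n^{-1}\sum_i|X_i-y|$ is within $W(F_n,F)$ of $E|X_1-y|$. This convex function has its unique minimum at the median, which proves (ii).

### 4.2. Proof of Theorem 3.2

We first record a consequence of Lemma 4.1. Suppose that $L=L(n)\to\infty$, and that there is a ramp with $k$ points, where $1\le k\le n/10$, having $O(k/L)$ points in every unit interval. Place $\lfloor0.45n/k\rfloor$ copies on each side and apply the lemma. For small $c$, more than $0.3n$ points lie above $cL$, and as many lie below $-cL$. Hence
$$Q_n\ge cL.\tag{4.2}$$

If $K$ tiles with $\mathcal T$, then $\mathcal T\cap[0,L]$ is a ramp. Its size is of exact order $L$, and it has boundedly many points per unit interval. Taking $L$ to be a small multiple of $n$ gives $Q_n\asymp R_n\asymp n$, and Theorem 3.1 applies.

Conversely, suppose $R_n\ge cn$ along a subsequence. After translation and reflection, there are admissible configurations with mode 0 and largest point $b\ge cn/3$. On $[b/2,b]$ the function $u$ is monotone, and $K(0)\le u\le2n/b\le C$. It therefore varies by $O(n^{-1/2})$ on some subinterval of length $n^{1/2}$.

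Centre that subinterval at the origin. The counting measures are then uniformly locally bounded, so a subsequence converges vaguely to the counting measure of some $\mathcal T$. Since $K$ is continuous and compactly supported, $\sum_{z\in\mathcal T}K(x-z)$ is constant and at least $K(0)$. Thus $K$ tiles.

Finally, if $R_n=o(n)$ then $h=\{n(1+R_n)\}^{-1/2}$ satisfies $h\to0$, $nh\to\infty$ and $hR_n\to0$.

### 4.3. Proof of Theorem 3.3

The first lemma tests a unit mass against a nonnegative function of limited frequency. This follows the idea of Bernstein's (1937) bound for equal-weight quadrature.

**Lemma 4.3.** *For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, for large $n$, every admissible configuration of $n$ points has*
$$u\ge(1-\epsilon)\tau_n\quad\text{on }[z_1+n^{1-\delta},\,z_n-n^{1-\delta}].$$

*Proof.* Take $\delta\in(0,\frac14)$ with $(1-2\delta)^{1/2}/(1+\delta)>1-\epsilon$. Choose a Schwartz function $\chi\ge0$ with $\chi(0)=1$ and $\int\chi\le2\pi(1+\delta)$, whose Fourier transform $\hat\chi$ is supported in $[-1,1]$. The squared modulus of the transform of a smooth density on $[-\frac12,\frac12]$, close in $L_2$ to the uniform density, will do.

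Put $\Omega^2=2(1-2\delta)\log n$, and define $\psi$ by $\hat\psi(\xi)=\Omega^{-1}\hat\chi(\xi/\Omega)e^{\xi^2/2}$. Then $\psi*K(x)=\chi(\Omega x)$. Five integrations by parts give
$$|\psi(x)|\le C\Omega^5n^{1-2\delta}(1+|x|)^{-5}.$$
For $y\in\mathcal Z$ we have $\psi*u(y)=\sum_z\chi\{\Omega(y-z)\}\ge1$. Comparing $\psi*u(y)$ with $u(y)\int\psi$, we obtain
$$1\le\frac{2\pi(1+\delta)}\Omega\,u(y)+C\Omega^5n^{1-2\delta}\int\frac{|u'(x)|\,dx}{(1+|x-y|)^4}.\tag{4.3}$$

Suppose $u(x_0)<(1-\epsilon)\tau_n$ at a point $x_0$ of the stated interval, to the right of the mode say. Put $L=n^{1-\delta}$. Applying (2.1) at midpoints shows that consecutive points of $\mathcal Z$ are at most $(8\log n)^{1/2}$ apart. Hence $[x_0+L/2,x_0+L]$ contains at least $cL/(\log n)^{1/2}$ points of $\mathcal Z$ that are mutually at least 1 apart.

Now $\int_{x_0}^\infty|u'|\le\tau_n$ and $\int|u'|\le n$. The integrals in (4.3), summed over the chosen points, are therefore at most $C\tau_n+CnL^{-3}$. For one of these points $y$, the last term of (4.3) is $O(\Omega^5n^{-\delta}\log n)=o(1)$. By the choice of $\delta$, this gives $u(y)>(1-\epsilon)\tau_n>u(x_0)$, contradicting monotonicity. ∎

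**Lemma 4.4.** *If $h\to0$ and $nh/\tau_n\to\kappa$, then every $G\in\mathcal G_\kappa$ is attainable.*

*Proof.* The case $\kappa=0$ is trivial. Let $0<\kappa<\infty$, and put the mode at 0. Attainable distributions form a $W$-closed set. By contracting $G$ slightly and smoothing each side, we may assume it has an atom at 0 and is otherwise of the following form. Its part on the right, if any, has a smooth density $g>1/\kappa$ on an interval $[0,b]$, with $g'<0$ there. Its part on the left is similar.

Extend $g$ from $[0,b]$ to $[-\epsilon,b+\epsilon]$, keeping these properties. Let $\Phi(y)=n\int_0^{hy}g$, and take as points those $y\in[-\epsilon/h,(b+\epsilon)/h]$ at which $\Phi$ is an integer. The function $\rho=\Phi'$ satisfies $(1+\delta)\tau_n\le\rho\le C\tau_n$ for some $\delta>0$, and $-\rho'\asymp n^{-1}\log n$.

Fix $x\in[0,b/h]$, and evaluate $\rho$ and $\rho'$ there. The points are
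$$\Phi^{-1}\{\Phi(x)+t\}=x+\frac t\rho-\frac{\rho't^2}{2\rho^3}+O(n^{-2}|t|^3),\qquad t\in\mathbb Z-\Phi(x).$$
Terms with $|t|>(\log n)^2$ contribute less than any power of $n^{-1}$ to the sums below. Taylor expansion of the others gives, uniformly in $x$,
$$u'(x)=\sum_{t\in\mathbb Z-\Phi(x)}\Big\{K'(-t/\rho)+\frac{\rho't^2}{2\rho^3}K''(t/\rho)\Big\}+O(n^{-3/2}).$$
The integral over $t$ of the summand is $\rho'$. By Poisson summation, the sum differs from it by $O(\rho^Ce^{-2\pi^2\rho^2})$. This is $O(n^{-1-\delta})$, because $2\pi^2\tau_n^2=\log n$. Thus $u'<0$ on $[0,b/h]$.

Delete the points beyond $b/h$, using (4.1), and then delete the negative points. For $x\ge\frac12$ the derivative of the remaining sum is at most
$$\sum_{y<0}|K'(x-y)|\le|K'(x)|\sum_{y<0}(1+2|y|)e^{-y^2/2}\le C\tau_n|K'(x)|.$$
Treat the left side similarly, and put all unused points at 0. There are at least $cn$ of these, so the total decreases on $[\frac12,\infty)$ and increases on $(-\infty,-\frac12]$. It is concave in between, since $K''\le-c$ there and the other points contribute $O(\tau_n)$ to the second derivative. Hence $G$ is attainable.

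If $\kappa=\infty$, truncation reduces the problem to $G\in\mathcal G_{\kappa'}$ with $0<\kappa'<\infty$. Choose $n'$ with $n'h/\tau_{n'}\to\kappa'$, so that $n'\to\infty$ and $n'/n\to0$. Take $\lfloor n/n'\rfloor$ copies of the configuration for $n'$, and put the remaining points at its mode. ∎

To prove (i), integrate the bound in Lemma 4.3 to get $R_n\le\{1+o(1)\}n/\tau_n$. Next take the interquartile interval, shortened by $n^{1-\delta}$ at each end. The integral of $u$ over it is at most $n/2+O(1)$, so $Q_n\le\{1+o(1)\}n/(2\tau_n)$. The matching lower bounds follow from Lemma 4.4, with $h=\tau_n/n$ and $G$ uniform on $[0,1]$.

For (ii), Lemma 4.4 and (2.2) give $\limsup W(F,G_n)\le\inf_{\mathcal G_\kappa}W(F,\cdot)$. In particular, the $G_n$ are tight. Let $G$ be a weak limit along a subsequence. It is also the limit of the distributions with densities $\hat f_{\mathcal Y}$, and so is unimodal. By Fatou's lemma, $W(F,G)\le\liminf W(F,G_n)$ along the subsequence, and $G$ has finite mean.

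If $\kappa<\infty$ then $hn^{1-\delta}\to0$. On each compact interval interior to the support of $G$, Lemma 4.3 then gives $\hat f_{\mathcal Y}\ge(1-\epsilon)\tau_n/(nh)$ for large $n$. Hence $G\in\mathcal G_\kappa$, which proves (ii).

Part (iii) follows from (i) and (ii), together with the Scheffé and necessity arguments of Section 4.1. Neither argument used compact support.

### 4.4. Proof of Theorem 3.4

*Lower bounds.* Let $A$ be a large constant, and let $\rho$ be large in terms of $A$. Put $S\equiv1$ for odd $r$, and
$$S(z)=\{\sin^2(2\pi z)+\rho^{-2}\}^{1/2}$$
for even $r$. Solve $g'=-A\rho^{1-r}S(g)$ from $g(-1)=\rho$ until $g$ reaches $\rho/2$, at $L+1$ say. Then
$$L\asymp\rho^{r-1}\int_{\rho/2}^\rho\frac{dz}{S(z)}\asymp\begin{cases}\rho^r&r\text{ odd},\\ \rho^r\log\rho&r\text{ even}.\end{cases}$$
Since $|S^{(j)}|\le C_jS^{1-j}$, we have $g^{(j)}=O\{(A\rho^{1-r})^j\}$ for $j\ge1$. Also $\frac12\le g'(y)/g'(x)\le2$ for $|y-x|\le1$.

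Let $\Phi'=g$, and place points where $\Phi$ is an integer. For $x\in[0,L]$ put $\phi(t)=K'\{x-\Phi^{-1}(t)\}$ on $(t_-,t_+)$, where $t_\pm=\Phi(x\pm1)$, and $\phi=0$ elsewhere. Then $u'(x)=\sum_i\phi(i)$, and
$$\int\phi=K*g'(x)\le-\tfrac12A\rho^{1-r}S\{g(x)\}.\tag{4.4}$$

On $(t_-,t_+)$ we have $|\phi^{(j)}|\le C\rho^{-j}$ for $j\le r+1$, with $C$ independent of $A$. Derivatives of order below $r-1$ vanish at $t_\pm$. Let $B_j$ be the $j$th periodic Bernoulli function, divided by $j!$. The Euler–Maclaurin formula gives
$$\Big|\sum_i\phi(i)-\int\phi\Big|=\Big|\int B_r\,d\phi^{(r-1)}\Big|\le C\rho^{1-r},$$
where the Stieltjes integral includes the jumps at $t_\pm$.

For even $r$ this bound can be improved. The two jumps have opposite signs, and their sizes are $|K^{(r)}(1-)|\,g(x\pm1)^{1-r}$. The rest of the integral is $O(\rho^{-r})$, by one more integration by parts. Write $\langle z\rangle$ for the distance from $z$ to the nearest integer. As $B_r$ is periodic and Lipschitz, the error is at most
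$$C\rho^{1-r}\{\langle t_+-t_-\rangle+\rho^{-1}\}\le C\rho^{1-r}S\{g(x)\},$$
where we used $t_+-t_-=2g(x)+O(|g'(x)|)$.

In both cases (4.4) dominates when $A$ is large, so the points in $[0,L]$ form a ramp. Its size is of exact order $\rho L$, and it has $O(\rho)$ points per unit interval. Choose $\rho$ so that $\rho L$ is a small multiple of $n$, and apply (4.2).

*Upper bounds.* The points $z\pm1$, for $z\in\mathcal Z$, cut the line into *cells*, on each of which $u$ is a polynomial of degree at most $2r$. By equivalence of norms and scaling, every interval $I$ within a cell satisfies
$$\int_I|u^{(j)}|\le C|I|^{1-j}\int_I|u'|,\qquad1\le j\le2r.\tag{4.5}$$

**Lemma 4.5.** *Let $k$ be the least even integer exceeding $r$, and let $\rho\ge1$. If $\rho/2\le u\le\rho$ on an interval $J$ with $|J|\ge C$, then $\int_J|u'|\ge c\rho^{2-k}|J|$.*

*Proof.* Shorten $J$ by 2 at each end, obtaining $J'$. Let $\zeta$ be the $k$th derivative of $u$, computed within cells. The interval $J'$ is cut into $O(\rho|J|)$ cells, and $|\zeta|\le C\rho$ on it.

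A kernel supported within $J'$ contributes $2K^{(k-1)}(1-)\ne0$ to $\int_{J'}\zeta$, and contributes 1 to $\int_{J'}u$. Only $O(\rho)$ kernels straddle the endpoints. Hence $\int_{J'}|\zeta|\ge c\rho|J|$. If $c'$ is small, cells shorter than $c'/\rho$ account for at most half of this amount. Apply (4.5), with $j=k$, to the others. ∎

For even $r$ we must also show that $u$ can be unusually flat only where $2u$ is nearly an integer.

**Lemma 4.6.** *Let $r$ be even, fix $\gamma\in(0,\frac12)$, and let $\rho$ be sufficiently large. Suppose $\rho/2\le u\le\rho$ on an interval $J$ of length $\rho$, and put $V=\rho^{r-2}\int_J|u'|$. Then*
$$\max\{\langle2u\rangle,\rho^{-1}\}\le\rho^{(r+1)\gamma}V\quad\text{on }J.$$

*Proof.* We construct a function $w$ that is usually close to an integer, and show that it is usually close to $2u$.

Lemma 4.5 gives $V\ge c/\rho$. Put $\eta=\rho^{r\gamma}V$. We may assume $\eta\le\rho^{-\gamma}$, since otherwise there is nothing to prove. Put $\beta=\gamma/4$ and $\Lambda=\rho^{1-\beta}$, and fix an integer $q\ge3/\beta$.

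Delete the points outside $J$. Within $J$, this changes $u$ only within distance 1 of the endpoints. Every unit interval now contains $O(\rho)$ points, so $u'=O(\rho)$ everywhere. Let $t$ be uniformly distributed on the middle third of $J$.

The norm of a convolution operator will mean the total variation of its measure. Call a measure *local* if its variation outside $[-\rho/10,\rho/10]$ is $O(\rho^{-j})$ for every $j$. All operators below are local, since they combine rapidly decreasing kernels with shifts of size $O(\Lambda)$.

Call a function *negligible* if it equals $\nu*u'$, where $\nu$ is local and has norm $O(\rho^{r-1})$. Uniformly in $|y|\le\rho/10$, its absolute value at $t+y$ has mean $O(V)$. It therefore exceeds $\eta$ with probability $O(\rho^{-\gamma})$.

*Step 1: a nearly integer-valued function.* On $(-1,1)$ put $K_0=1-K^{(r)}/K^{(r)}(1-)$, and put $K_0=0$ elsewhere. Because $r$ is even, $K_0$ is continuous. Moreover $\int K_0=2$, and $K_0''$ is a finite measure.

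The function $w_0=\sum_zK_0(\cdot-z)$ differs from an integer by a constant multiple of $u^{(r)}$. Cells shorter than $\rho^{-1-\gamma}$ fill a proportion $O(\rho^{-\gamma})$ of $J$. By (4.5), the other cells contribute $O(\rho^{(r-1)\gamma}V)=O(\rho^{-\gamma}\eta)$ to the mean of $|u^{(r)}(t+y)|$.

Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $w$ be the result of applying the Fourier multiplier $\chi(\xi/\Lambda)$ to $w_0$. Then $w=O(\rho)$. Also $w_0-w$ is the convolution of $w_0''$, which has variation $O(\rho)$ per unit interval, with a local measure of norm $O(\Lambda^{-2})$. Its mean absolute value is thus $O(\rho^{2\beta-1})=O(\rho^{-\gamma}\eta)$. By Markov's inequality,
$$P\{\langle w(t+y)\rangle>\eta\}=O(\rho^{-\gamma}),\qquad|y|\le\rho/10.\tag{4.6}$$

*Step 2: a recurrence.* Let $M(z)=\sum_{j=0}^rK^{(r+j)}(-1+)z^{r-j}$. Direct calculation shows that $M(-z)$ is proportional to the reverse Bessel polynomial
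$$\sum_{j=0}^r\frac{(r+j)!}{2^jj!\,(r-j)!}\,z^{r-j},$$
whose zeros all have negative real part (Grosswald (1978)). Writing $\partial$ for differentiation, integration by parts gives
$$\partial^{2r+1}(K*w)(x)=M(\partial)w(x+1)-M(-\partial)w(x-1).\tag{4.7}$$

Let $Tw(x)=w(x+2)$, and let $U$ be the operator with multiplier $\hat U(\xi)=M(-i\xi)/M(i\xi)$. Now $K*w$ is obtained from $K_0*u$ by the multiplier $\chi(\xi/\Lambda)$. Divide (4.7) by $M(\partial)$, and distribute the $2r+1$ derivatives as follows: $r$ on $M(\partial)^{-1}$, two on $K_0$, one on $u$, and $r-2$ on the smoothing operator. This gives
$$Tw=Uw+e,\qquad e=\nu*u',\tag{4.8}$$
where $\nu$ is local and has norm $O(\Lambda^{r-2})$.

Both $H=U-1$ and $\partial H$ are convolutions with finite measures having exponential tails. For large $|\xi|$ we have $\hat U=e^{i\omega}$, where $\omega$ is real, analytic at infinity, and asymptotic to $-r(r+1)/\xi$.

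*Step 3: frequency bands.* The real solutions of $\hat U=1$ are finitely many algebraic numbers, including 0. At a nonzero solution, the Fourier form of (4.7) gives
$$(i\xi)^{2r+1}\hat K(\xi)=2iM(i\xi)\sin\xi,$$
which is nonzero because $\pi$ is transcendental. Hence we can choose a smooth, even $\chi_0$, with compact support in $\{\hat K\ne0\}$, equal to 1 near all these solutions.

For a large constant $\lambda_0$, put $\chi_1(\xi)=\chi(2\xi/\lambda_0)-\chi_0(\xi)$. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, put $\chi_\lambda(\xi)=\chi(\xi/\lambda)-\chi(2\xi/\lambda)$. The corresponding operators satisfy
$$w=\Pi_0w+\sum_{\lambda\ge1}\Pi_\lambda w,$$
and only the $O(\log\rho)$ terms with $\lambda\le4\Lambda$ can be nonzero.

The function $\Pi_0w$ is obtained from $u$ by the smooth, compactly supported multiplier $\chi_0\hat K_0/\hat K$, whose value at 0 is 2. Thus $\Pi_0w-2u$ is negligible. We shall prove that, uniformly over the other bands,
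$$P\{|\Pi_\lambda w(t)|>C\eta\}=O(\rho^{-\gamma/2}).\tag{4.9}$$

*Step 4: proof of (4.9).* For $\lambda=1$ take $d=1/\lambda_0$ and $m=1$. Otherwise take $d=1/\lambda$ and $m=\lfloor\lambda/\{r(r+1)\}\rfloor$. Let $\Delta w(x)=w(x+d)-w(x)$, and define
$$B=\Delta(T^m-1),\qquad\tilde B=\Delta H(1+T+\dots+T^{m-1}).$$
Since $\Delta H$ has norm $O(d)$ and $md\le1$, both operators have bounded norm. The norm of $\partial\tilde B$ is $O(1/d)$. Hence $v=\tilde B^qw$ satisfies
$$v=O(\rho),\qquad v^{(q)}=O(\rho d^{-q}).$$

By (4.8), $(B-\tilde B)w=\Delta(1+\dots+T^{m-1})e$. The operators commute, so $B^qw-v$ is negligible. Also $B^qw$ is a sum of $4^q$ translates of $\pm w$. Therefore, by (4.6), outside an event of probability $O(\rho^{2\beta-\gamma})=O(\rho^{-\gamma/2})$, the values of $v$ at all the nodes
$$t+jd\rho^{-\beta},\qquad|j|\le\rho^{2\beta},$$
are within $C\eta$ of integers.

The $q$th differences of these values are $O(\rho^{1-q\beta})=O(\rho^{-2})$. The $q$th differences of the nearest integers are thus $o(1)$, and so vanish. Those integers are consequently the values of a polynomial $p$ of degree less than $q$. Interpolation at $q$ consecutive nodes gives
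$$|v(x)-p(x)|\le C\eta\quad\text{for }|x-t|\le\tfrac12d\rho^\beta.$$
In particular $p=O(\rho)$ for $|x-t|\le d$. It follows that $|v(x)-p(x)|\le C\rho(1+|x-t|/d)^q$ everywhere.

Let $\Xi$ have multiplier
$$\chi_\lambda(\xi)\big/\{(e^{id\xi}-1)(\hat U(\xi)^m-1)\}^q.$$
Our choices keep the denominator bounded away from zero on the support of $\chi_\lambda$. Regard this multiplier, and its products with $\hat U^j$ for $0\le j\le qm$, as functions of $d\xi$. They have uniformly bounded derivatives of each order, and are supported in a fixed compact set not containing 0. Their kernels are therefore $O\{d^{-1}(1+|x|/d)^{-l}\}$ for every $l$, and annihilate polynomials. Outside the exceptional event, it follows that
$$|\Xi v(t)|=|\Xi(v-p)(t)|\le C\eta.$$

Finally, $\Pi_\lambda=\Xi\Delta^q(U^m-1)^q$, and (4.8) gives
$$T^lw-U^lw=\sum_{j=0}^{l-1}T^{l-1-j}U^je.$$
Thus $\Xi B^qw-\Pi_\lambda w$ is a sum of $O(m)$ operators of bounded norm applied to $e$, and is negligible. So is $\Xi(B^qw-v)$. This proves (4.9).

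Summing (4.9) over bands and using (4.6), we find a point in the middle third of $J$ at which $\langle2u\rangle\le C\eta\log\rho$. The original function $u$ varies by at most $V$ on $J$, and the lemma follows. ∎

Now let $\mathcal Z$ be admissible, and let $J$ be an interval on which $u$ is monotone and lies in $[\rho/2,\rho]$, where $\rho\ge1$. For odd $r$, Lemma 4.5 gives $|J|\le C\rho^r$.

For even $r$ and large $\rho$, cut $J$ into pieces of length $\rho$. By Lemma 4.6, each complete piece contributes at least $\rho^{2-r-(r+1)\gamma}$ to
$$\int_J\frac{|u'|}{\max\{\langle2u\rangle,\rho^{-1}\}}\le\int_{\rho/2}^\rho\frac{dz}{\max\{\langle2z\rangle,\rho^{-1}\}}\le C\rho\log\rho.$$
Hence $|J|\le C\rho^{r+(r+2)\gamma}$. Bounded values of $\rho$ are covered by Lemma 4.5.

In both cases $|J|\le C\rho^{1/s}$, where $s=1/r$ for odd $r$, and $s\in(0,1/r)$ is arbitrary for even $r$. Sum over dyadic $\rho$, using (2.1) and $K_r(0)>\frac12$. We obtain
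$$u(x)\ge c\,\{\min(x-z_1,\,z_n-x)\}^s,\qquad z_1\le x\le z_n.\tag{4.10}$$
Integration gives $n\ge c(z_n-z_1)^{1+s}$, which proves the upper bounds.

### 4.5. Proof of Theorem 3.5

For $s=0$, inequality (4.10) follows from (2.1). Thus it is available in every case. Put
$$N=nb_n^{1-\alpha}=(b_n/h)^{1+s},$$
and note that $b_n\to\infty$, $N\to\infty$ and $N=o(n)$.

Fix $A\ge1$. With probability tending to 1, at most $C_1N$ data exceed $Ab_n$, where $C_1$ does not depend on $A$, and at least $c_AN$ data exceed $7Ab_n$. We work on this event.

If $\max_iY_i\le6Ab_n$, at least $c_AN$ data have moved a distance $b_n$ or more. If $\min_iY_i\ge2Ab_n$, at least $n-C_1N$ have done so.

Otherwise, (4.10) gives $u_{\mathcal Y/h}\ge c(Ab_n/h)^s$ on $[3Ab_n/h,5Ab_n/h]$. Integrating, and using compact support, we see that at least $cA^{1+s}N$ of the $Y_i$ exceed $2Ab_n$. For large $A$ this is more than $(C_1+1)N$, so at least $N$ data have moved a distance $b_n$ or more.

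In each case $\widehat D\ge cNb_n=cnb_n^{2-\alpha}$. Finally,
$$h^2nb_n^{2-\alpha}\asymp n^{\{8+s-\alpha(1-s)\}/\{5(\alpha+s)\}},$$
which gives the last assertion.
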